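# On the word-for-word extension of polynomial matrix inequalities to symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point methods are carried from semidefinite programming to symmetric cones by proving their matrix inequalities again in Euclidean Jordan algebras. We ask when the second proof is unnecessary. Consider the Jordan polynomials $f$ of degree at most $m$ in $k$ variables such that $f\succeq0$ on real symmetric matrices of every order. We show that all of them satisfy $f\succeq0$ in every Euclidean Jordan algebra exactly when $k\le2$, or $m\le3$, or $k\le4$ and $m\le5$. If the variables are confined to the cone, the last alternative becomes $k\le4$ and $m\le4$. For inequalities $\operatorname{tr}f\ge0$, the lowest degree in which the extension can fail is four, and it is two if the variables are confined to the cone. Trace inequalities do extend when all variables but two are unconstrained and have joint degree at most two. Every failure occurs in the Albert algebra, where identities first fail in degree eight.

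## 1. Introduction

This article concerns the step that takes an inequality from real symmetric matrices to an arbitrary symmetric cone. Schmieta and Alizadeh [SA03] showed that the analysis of the commutative class of primal-dual algorithms extends word-for-word to all such cones. They restated each matrix estimate in terms of the Jordan product and gave it a proof that uses no associative multiplication. In [SA01] they had assumed such a multiplication, at the price of excluding the 27-dimensional Albert algebra. Other matrix inequalities have since been carried over one at a time, see for instance [TJG20]. The statements come out unchanged so regularly that one may ask whether they have to.

To make the question precise, call a real linear combination of expressions built from the identity $e$ and variables $x_1,\dots,x_k$ by the product $\circ$ a *Jordan polynomial*. Such a polynomial $f$ gives an *order inequality* and a *trace inequality*,

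$$f(x_1,\dots,x_k)\succeq0\qquad\text{and}\qquad \operatorname{tr}f(x_1,\dots,x_k)\ge0 .$$

The inequality is *free* if the variables range over the whole algebra, and *conic* if they range over its cone of squares. It is *valid for matrices* if it holds for real symmetric matrices of every order. It *extends* if it holds in every Euclidean Jordan algebra.

For identities the question is classical, see [Jac68]. By the theorem of Shirshov and Cohn, matrix identities in two variables hold in all Jordan algebras. By Macdonald's theorem, so do identities in three variables that are linear in one of them. Glennie [Gle66] found a matrix identity of degree eight that fails in the Albert algebra, and none of lower degree exists [Gle66, Hen79]. It follows that inequalities in two variables extend, and that some order inequality of degree eight does not. We know of no earlier work that locates the boundary between these two facts.

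For order inequalities we locate it exactly. The table shows whether every inequality of the given size that is valid for matrices extends.

| | degree $\le3$ | degree $4$ | degree $5$ | degree $\ge6$ |
|---|---|---|---|---|
| $k\le2$ | yes | yes | yes | yes |
| $k=3,4$ | yes | yes | free: yes; conic: no | no |
| $k\ge5$ | yes | no | no | no |

The counterexamples are explicit. One of them is the congruence $X\mapsto G^TXG$, where $G$ is a quadratic polynomial in two other symmetric matrices. Its Jordan form does not preserve the Albert cone, so Macdonald's theorem has no analogue for order inequalities.

For trace inequalities we find the lowest degree of failure, which is four in the free case and two in the conic case. We do not determine the least number of variables needed in these degrees. We also prove that a trace inequality extends if all its variables but two are unconstrained and have joint degree at most two. This is a common shape in interior point analysis, with two scaled iterates and any number of search directions.

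Several ideas are borrowed. The operators of §2.1 resemble those used to realize homogeneous cones as slices of semidefinite cones [Chu03]. The bound of four variables comes from Thorpe's device for curvature operators in dimension four [Tho72]. Octonionic obstructions to sums of squares are known from the curvature of the Cayley plane [BM18] and from Saunderson's convex quartic [Sau23]. Our three-variable example is modelled on the fourfold product with which Cohn [Coh54] showed that a quotient of a special Jordan algebra can be exceptional. The proof of Proposition 10 follows the pattern by which synchronous quantum correlations are turned into representations [PSSTW16].

In §2 we attach to each primitive idempotent a map into symmetric matrices and measure how far it is from a homomorphism. In §3 we use this map both to extend inequalities and to evaluate the counterexamples.

## 2. Euclidean Jordan algebras

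We use the notation of [SA03] and the basic theory in [FK94]. Thus $\mathcal J$ is a Euclidean Jordan algebra with inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, the operator $L(x)$ is multiplication by $x$, and $Q_x$ is the quadratic representation. Each $Q_x$ maps the cone of squares into itself. The triple product is

$$\{x,y,z\}=Q_{x,z}\,y=x\circ(y\circ z)+z\circ(x\circ y)-y\circ(x\circ z),$$

so that $Q_xy=\{x,y,x\}$. Commutativity alone gives

$$2\,z\circ(x\circ y)=\{z,x,y\}+\{z,y,x\}. \tag{1}$$

*Example 1 (Triple and fourfold products in $\mathcal S_n$).* In the algebra $\mathcal S_n$ of real symmetric matrices, $\{x,y,z\}=\frac12(xyz+zyx)$. We also write $\{p,x,y,z\}=\frac12(pxyz+zyxp)$. This is not a Jordan polynomial, but some sums of such terms are. Put

$$G(x,y,z,p,q)=2\{p,\,x\circ y,\,z\}+2\,q\circ\{x,y,z\}. \tag{2}$$

Expanding the products shows that in $\mathcal S_n$

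$$G=\{p+q,x,y,z\}+\{p,y,x,z\}+\{q,z,y,x\}. \tag{3}$$
□

We write $\mathcal H_n$ and $\mathcal Q_n$ for the complex and quaternion Hermitian matrices, and $\mathcal O_3$ for the Albert algebra.

**Proposition 1.** *An order or trace inequality that is valid for matrices holds in every Euclidean Jordan algebra without a summand $\mathcal O_3$. This remains true if the variables are subject to constraints $g_i\succeq0$, where the $g_i$ are Jordan polynomials.*

*Proof.* It suffices to treat simple algebras. By the classification [FK94, Chapter V], each one other than $\mathcal O_3$ has a unital embedding in some $\mathcal S_n$. For $\mathcal H_n$ and $\mathcal Q_n$ take the real representation, and for the quadratic forms algebras take anticommuting symmetric involutions. These embeddings preserve the set of eigenvalues and multiply the trace by a positive constant. □

**Theorem 2 ([Gle66], see also [Hen79]).**

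1. *A Jordan polynomial of degree at most five that vanishes in all special Jordan algebras vanishes in all Jordan algebras.*
2. *There is a Jordan polynomial $G_8(x,y,z)$, of degrees $3,3,2$ in $x,y,z$, that vanishes in all special Jordan algebras but not in $\mathcal O_3$.*

For the hypothesis of part 1 it is enough that the polynomial vanish in every $\mathcal S_n$, because no nonzero associative polynomial vanishes on symmetric matrices of all orders.

### 2.1. Compression along an idempotent

Fix a primitive idempotent $c$ and put $\varphi(x)=\langle c,x\rangle$. By the spectral decomposition, $x\succeq0$ if and only if $\varphi(x)\ge0$ for every choice of $c$.

The form $\varphi(x\circ y)=\langle L(c)x,y\rangle$ is positive semidefinite, and its null space is the Peirce space $\mathcal J_0(c)$. It therefore induces an inner product $(\cdot,\cdot)$ on $V=\mathcal J/\mathcal J_0(c)$. We write $[x]$ for the class of $x$, and $v=[e]$.

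**Lemma 3.** *For each $x\in\mathcal J$ there is a unique symmetric operator $A_x$ on $V$ with*

$$(A_x[y],[z])=\varphi(\{y,x,z\})\qquad\text{for all } y,z\in\mathcal J .$$

*It depends linearly on $x$, and:*

1. *$A_e=I$, and $x\succeq0$ implies $A_x\succeq0$. Hence $x\succ0$ implies $A_x\succ0$.*
2. *$[x]=A_xv$, $\ [x\circ y]=(A_x\circ A_y)v$, and $[x^3]=A_{x^2}[x]=A_x^3v$.*

*Proof.* We have $\varphi(\{y,x,z\})=\langle Q_{y,z}c,x\rangle$. An element $y\in\mathcal J_0(c)$ operator commutes with $c$ [SA03, Lemma 23], so

$$Q_{y,z}c=\big(L(y)L(c)-L(c)L(y)\big)z=0 .$$

Thus $A_x$ is well defined. Part 1 follows from $\{y,e,z\}=y\circ z$ and from $Q_yx\succeq0$ for $x\succeq0$.

The first formula of part 2 follows from $\{e,x,z\}=x\circ z$, and the second from (1). The Jordan identity gives $\{x,x^2,z\}=x^3\circ z$, that is, $A_{x^2}[x]=[x^3]$. Since $2[x^3]=A_x[x^2]+A_{x^2}[x]$, we also get $[x^3]=A_x[x^2]=A_x^3v$. □

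The map $x\mapsto A_x$ need not preserve products. We record its defect as

$$E_{x,y}=A_{x\circ y}-A_x\circ A_y,\qquad \sigma(x,y)=(E_{x,x}[y],[y]).$$

**Lemma 4 (Properties of the defect).**

1. *$E_{x,y}v=0$, and $E_{x,y}[z]+E_{y,z}[x]+E_{z,x}[y]=0$.*
2. *$[\{x,y,z\}]=\{A_x,A_y,A_z\}v-E_{x,z}[y]$.*
3. *$\varphi(Q_yx^2)=|A_xA_yv|^2+\sigma(x,y)$, and $\sigma(x,y)\ge0$.*
4. *There is a quadratic form $R$ on $\Lambda^2\mathcal J$ with $\sigma(x,y)=R(x\wedge y)$.*

*Proof.* Lemma 3 gives $E_{x,y}v=0$ and $E_{x,x}[x]=0$. Polarizing the latter proves part 1.

Lemma 3 also gives

$$[x\circ(y\circ z)]=\big(A_x\circ(A_y\circ A_z)\big)v+\tfrac12E_{y,z}[x].$$

Insert this in the three terms of $\{x,y,z\}$. The defects add up to $\frac12(E_{y,z}[x]+E_{x,y}[z]-E_{x,z}[y])$, which equals $-E_{x,z}[y]$ by part 1. This proves part 2.

The formula in part 3 is the definition of $\sigma$. The sign is Kadison's inequality [Kad52]: if $x=\sum\lambda_ic_i$ is a spectral decomposition, then

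$$E_{x,x}=\sum_i(\lambda_iI-A_x)A_{c_i}(\lambda_iI-A_x)\succeq0 .$$

For part 4 let $\varepsilon(x,y;z,t)=(E_{x,y}[z],[t])$. This is symmetric within each pair of arguments. Part 1 gives

$$\sigma(x,y)=-2\varepsilon(x,y;x,y)=\sigma(y,x).$$

By polarization, $\varepsilon$ is also symmetric under exchange of the two pairs. Hence

$$\tfrac23\big(\varepsilon(x,z;y,t)-\varepsilon(x,t;y,z)\big)$$

is alternating in $(x,y)$ and in $(z,t)$, and defines a bilinear form on $\Lambda^2\mathcal J$. At $(z,t)=(x,y)$ its value is $\frac23(\sigma+\frac12\sigma)=\sigma(x,y)$. □

### 2.2. Coordinates in the Albert algebra

We write the octonions as $\mathbb O=\mathbb H\oplus\mathbb H\mathbf l$, where $\mathbb H$ has basis $1,\mathbf i,\mathbf j,\mathbf k$. For $a,b\in\mathbb H$ the rules are

$$a(b\mathbf l)=(ba)\mathbf l,\qquad (b\mathbf l)a=(b\bar a)\mathbf l,\qquad (a\mathbf l)(b\mathbf l)=-\bar ba .$$

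*Example 2 (The operators $A$ and $E$ in $\mathcal O_3$).* Let $c=\operatorname{diag}(1,0,0)$ and write

$$x=\begin{pmatrix}\xi&u^*\\u&w\end{pmatrix},$$

where $\xi\in\Re$, $u\in\mathbb O^2$, and $w$ is a $2\times2$ Hermitian matrix. We call $u$ the *column part* of $x$. Then $\varphi(x)=\xi$ and $[x]=(\xi;u)$, and $V=\Re\oplus\mathbb O^2$ has its usual Euclidean inner product.

If $y$ has column part $u'$ and zero diagonal blocks, then $Q_yc=\operatorname{diag}(0,u'u'^*)$. So $(A_x[y],[y])=(wu',u')$, and together with $A_xv=[x]$ this gives

$$A_x(\xi';u')=\big(\xi\xi'+(u,u');\ \xi'u+wu'\big). \tag{4}$$

The lower block of $x^2$ is $uu^*+w^2$, and $w(wu')=w^2u'$ because $\mathbb O$ is alternative. Therefore

$$E_{x,x}(\xi';u')=\big(0;\ (uu^*)u'-(u,u')u\big). \tag{5}$$

In particular, the defect depends only on column parts. □

**Lemma 5.** *Any two elements of $\mathcal O_3$ are carried into the subalgebra $\mathcal H_3$ by some automorphism.*

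*Proof.* We use three standard facts about the automorphism group, see [Har90].

- Every element can be diagonalized. Apply this to the first element.
- The subgroup $\mathrm{Spin}(8)$ that fixes the diagonal is transitive on pairs of unit octonions placed in two given off-diagonal positions. So two off-diagonal entries of the second element can be made real.
- The automorphisms of $\mathbb O$ are transitive on imaginary units. One of them, applied entrywise, moves the third entry into $\Re+\Re\mathbf i$. □

## 3. Extension of inequalities

The positive results rest on two lemmas. The first reproduces the values of $\varphi$ on polynomials of low degree by symmetric matrices. Its proof does not use the classification of Euclidean Jordan algebras.

**Lemma 6 (Matrix models).** *Let $x_1,\dots,x_k\in\mathcal J$. Suppose that $m=3$, or that $m=4$ and $k\le4$. Then there are real symmetric matrices $X_1,\dots,X_k$ and a vector $v$ such that*

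$$\varphi\big(f(x_1,\dots,x_k)\big)=v^Tf(X_1,\dots,X_k)\,v \tag{6}$$

*for every Jordan polynomial $f$ of degree at most $m$. If all $x_i$ are positive definite, the $X_i$ can be chosen positive definite.*

*Proof.* For $m=3$ take $X_i=A_{x_i}$. By Lemma 3,

$$g(X)v=[g(x)]\qquad\text{whenever }\deg g\le2. \tag{7}$$

So (6) holds for every product $g\circ h$ with $\deg g,\deg h\le2$. All monomials of degree at most three are of this form.

Now let $m=4$. We may assume $k=4$. For $a\in\Re^4$ write $x_a=\sum a_ix_i$. By Lemma 4, $\sigma(x_a,x_b)=R'(a\wedge b)$ for a quadratic form $R'$ on $\Lambda^2\Re^4$, and $R'$ is nonnegative on decomposable vectors. These vectors are exactly the zeros of the Plücker form $\Pi$, which is indefinite.

Finsler's lemma [Fin37] states that if a quadratic form is positive on the nonzero zeros of another, then adding a suitable multiple of the second makes it positive definite. So for each $\delta>0$ some $R'+\delta I+\lambda\Pi$ is positive definite. The numbers $\lambda$ stay bounded as $\delta\to0$, since $\Pi$ is indefinite. In the limit, some $R'+\lambda\Pi$ is positive semidefinite. Its square root is a linear map $\omega:\Lambda^2\Re^4\to\Re^6$ with

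$$\sigma(x_a,x_b)=|\omega(a\wedge b)|^2 .$$

Let $\epsilon_1,\dots,\epsilon_4$ be the standard basis of $\Re^4$. Define $B_i:V\to\Re^6$ by

$$B_i(\beta v+[x_b])=\omega(\epsilon_i\wedge b),$$

and let $B_i$ vanish on the orthogonal complement of these vectors. This is well defined. Indeed, if $[x_b]$ is a multiple of $v$, then $\sigma(x_i,x_b)=0$ by Lemma 4.1, so $\omega(\epsilon_i\wedge b)=0$. On $V\oplus\Re^6$ put

$$X_i=\begin{pmatrix}A_{x_i}&B_i^T\\B_i&NI\end{pmatrix},$$

where $N$ is any real number. With $X_a=\sum a_iX_i$ we have

$$X_bv=([x_b],0),\qquad X_aX_bv=\big(A_{x_a}[x_b],\ \omega(a\wedge b)\big).$$

Since $\omega(a\wedge b)$ is alternating, (7) still holds. Hence (6) holds for $g\circ h$ and, by the definition of $A$, for $\{g,x_i,h\}$, whenever $\deg g,\deg h\le2$. By Lemma 4.3,

$$v^TX_bX_a^2X_bv=|A_{x_a}[x_b]|^2+\sigma(x_a,x_b)=\varphi(Q_{x_b}x_a^2).$$

Polarizing in $a$ and $b$ gives (6) for all $\{x_i,x_j\circ x_l,x_n\}$. A monomial of degree four is either a product of two quadratic monomials or has the form $x_i\circ(x_n\circ(x_j\circ x_l))$. By (1), the latter is a combination of the triple products just treated.

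Finally, if $x_i\succ0$ then $A_{x_i}\succ0$, and so $X_i\succ0$ for large $N$. □

The second lemma replaces $\mathcal O_3$ by three copies of $\mathcal Q_3$.

**Lemma 7.** *Let $x,y\in\mathcal H_3\subset\mathcal O_3$ and $z=(z_1,\dots,z_k)\in\mathcal O_3^k$. There are subalgebras $\mathcal J_1,\mathcal J_2,\mathcal J_3\supset\mathcal H_3$, each isomorphic to $\mathcal Q_3$, and tuples $z^{(a)}\in\mathcal J_a^k$ such that*

$$\operatorname{tr}f(x,y,z)=\tfrac13\sum_{a=1}^3\operatorname{tr}f(x,y,z^{(a)})$$

*for every Jordan polynomial $f$ of joint degree at most two in $z_1,\dots,z_k$.*

*Proof.* The planes spanned by $\{1,\mathbf i\}$, $\{\mathbf j,\mathbf k\}$, $\{\mathbf l,\mathbf{il}\}$ and $\{\mathbf{jl},\mathbf{kl}\}$ grade $\mathbb O$ by the Klein four-group. The first plane together with any other spans a quaternion subalgebra. Taking entries in these planes gives a grading

$$\mathcal O_3=\mathcal H_3\oplus\mathcal M_1\oplus\mathcal M_2\oplus\mathcal M_3 .$$

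Here $\mathcal J_a=\mathcal H_3\oplus\mathcal M_a$ is isomorphic to $\mathcal Q_3$, and the trace vanishes on each $\mathcal M_a$.

Decompose $z=b+m_1+m_2+m_3$ accordingly, and expand $f(x,y,z)$ in $m_1,m_2,m_3$. A term that is linear in one $m_a$, or bilinear in two different ones, lies in one of the $\mathcal M$'s and has trace zero. Therefore

$$\operatorname{tr}f(x,y,z)=\operatorname{tr}f(x,y,b)+\sum_aq_a(m_a)$$

with quadratic forms $q_a$. Take $z^{(a)}=b+\sqrt3\,m_a$. □

### 3.1. Inequalities that do not extend

Both order counterexamples come from the polynomial $G$ of Example 1. Let $P_1,P_2$ be any symmetric operators on $V$ with $P_1v=[p]$ and $P_2v=[q]$. Lemmas 3 and 4.2 give

$$\varphi\big(G(x,y,z,p,q)\big)=\big(v,\,G(A_x,A_y,A_z,P_1,P_2)\,v\big)+2\kappa, \tag{8}$$

where

$$\kappa=(E_{x,y}[z],[p])-(E_{x,z}[y],[q]).$$

We work in the coordinates of Example 2, with the columns

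$$u_1=\binom10,\quad u_2=\binom{\mathbf j}{\mathbf j},\quad u_3=\binom{\mathbf l}{\mathbf{il}},\quad d_2=\binom{-\mathbf{jl}}{\mathbf{jl}},\quad d_3=\binom{\mathbf{jl}}{\mathbf{kl}}.$$

The $u_i$ are orthogonal to each other and to $d_2,d_3$. Polarizing (5), we find that if $x,y,z$ have column parts $u_1,u_2,u_3$, then the column parts of $2E_{x,y}[z]$ and $2E_{x,z}[y]$ are

$$\begin{pmatrix}0&-\mathbf j\\ \mathbf j&0\end{pmatrix}u_3=\binom{-\mathbf{kl}}{\mathbf{jl}}\qquad\text{and}\qquad\begin{pmatrix}0&-\mathbf{il}\\ \mathbf{il}&0\end{pmatrix}u_2=\binom{\mathbf{kl}}{-\mathbf{kl}}.$$

The first has inner product $1$ with $d_2$, and the second has inner product $-1$ with $d_3$. Consequently

$$\kappa=\theta\quad\text{if $x,y,z,p,q$ have column parts } u_1,\,u_2,\,u_3,\,\theta d_2,\,\theta d_3. \tag{9}$$

**Proposition 8 (Five variables, degree four).** *The polynomial*

$$F=Q_{p+q}x^2+Q_py^2+Q_qz^2+Q_z(x^2+y^2)+Q_xy^2+2G(x,y,z,p,q)$$

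*is positive semidefinite on all real symmetric matrices, but not on $\mathcal O_3$.*

*Proof.* By (3), in $\mathcal S_n$ we have $F=\sum_iM_i^TM_i$ with

$$M_1=x(p+q)+yz,\qquad M_2=yp+xz,\qquad M_3=zq+yx .$$

In $\mathcal O_3$, let $x,y,z,p,q$ have zero diagonal blocks and the column parts in (9). By (4), $A_aA_bv$ is $v$ times the inner product of the column parts of $a$ and $b$. This vanishes for each of the six products occurring in the $M_i$. So $(v,F(A_x,\dots,A_q)v)=0$, and Lemma 4.3, (8) and (9) give

$$\varphi(F)=\sigma(x,p+q)+\sigma(y,p)+\sigma(z,q)+\sigma(x,z)+\sigma(y,z)+\sigma(y,x)+4\theta .$$

The matrices

$$u_1u_1^*=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad u_2u_2^*=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad u_3u_3^*=\begin{pmatrix}1&-\mathbf i\\ \mathbf i&1\end{pmatrix}$$

annihilate $d_2+d_3$, $d_2$ and $d_3$ respectively. By (5), the first three terms are therefore zero, and the next three are $1$, $2$ and $1$. Thus $\varphi(F)=4+4\theta$, which is negative for $\theta<-1$. □

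The failure cannot be absorbed in a constant. If the terms of $F$ other than $2G$ are multiplied by any $C\ge1$, the value becomes $4C+4\theta$, which still takes negative values.

**Proposition 9 (Three variables, degree five).** *Let $s=y^2+z^2-4e$ and*

$$T=G(x,y,z,y^2,z^2)-\{y^3,x,z\}-\{z^3,y,x\}-4\{x,y,z\},$$

$$f_\tau(x,y,z)=Q_sx-2\tau\,T+\tau^2Q_zQ_yx .$$

*In $\mathcal S_n$ we have $f_\tau=(s-\tau yz)^Tx\,(s-\tau yz)$, so $f_\tau\succeq0$ whenever $x\succeq0$. For $0<\tau<\frac16$ this implication fails in $\mathcal O_3$.*

*Proof.* By (3), $T=\{s,x,y,z\}$ in $\mathcal S_n$, which gives the first claim. In $\mathcal O_3$ take

$$x=\begin{pmatrix}1&1&0\\1&1&0\\0&0&0\end{pmatrix},\qquad y=\begin{pmatrix}0&-\mathbf j&-\mathbf j\\ \mathbf j&0&\mathbf l\\ \mathbf j&-\mathbf l&0\end{pmatrix},\qquad z=\begin{pmatrix}0&-\mathbf l&-\mathbf{il}\\ \mathbf l&0&-\mathbf k\\ \mathbf{il}&\mathbf k&0\end{pmatrix}.$$

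Then $0\preceq x\preceq2e$, and the column parts are $u_1,u_2,u_3$. From (4),

$$[y^2]=(2;d_2),\qquad [z^2]=(2;d_3),\qquad [s]=(0;d_2+d_3).$$

The first entry of $d_2+d_3$ is zero, so $A_x[s]=0$. In particular $\varphi(Q_sx)=0$.

Apply (8) with $P_1=A_y^2$ and $P_2=A_z^2$. By (9), $\kappa=1$. By Lemma 3, the remaining three terms of $T$ are reproduced exactly by $A_x,A_y,A_z$. Hence

$$\varphi(T)=\big(v,T(A_x,A_y,A_z)v\big)+2=\big(A_x[s],\,A_yA_zv\big)+2=2 .$$

Finally, $\operatorname{tr}y^2=6$ gives $Q_yx\preceq2y^2\preceq12e$, so $\varphi(Q_zQ_yx)\le12\varphi(z^2)=24$. Altogether $\varphi(f_\tau)\le-4\tau+24\tau^2<0$. □

Since $f_\tau$ is linear in $x$, Macdonald's theorem shows that every other way of writing this congruence as a Jordan polynomial linear in $x$ gives the same map on $\mathcal O_3$.

We turn to trace inequalities. Take a basis $b_1,\dots,b_{27}$ of $\mathcal O_3$. For each pair $i\le j$, fix a Jordan frame in which $b_i+b_j$ is diagonal. List the members of these frames as $c_1,\dots,c_\nu$, where $\nu=1134$ and $c_1,c_2,c_3$ form the first frame. The $c_\alpha$ span $\mathcal O_3$.

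Write $\alpha\sim\beta$ if $\alpha$ and $\beta$ are distinct indices from the same frame. Let $\mathcal R$ be a basis of the space of $t\in\Re^\nu$ with $\sum t_\alpha c_\alpha=0$, and put

$$\Delta(x_1,\dots,x_\nu)=\sum_{t\in\mathcal R}\Big\|\sum_\alpha t_\alpha x_\alpha\Big\|_F^2+\sum_{\alpha\sim\beta}\langle x_\alpha,x_\beta\rangle .$$

**Proposition 10 (Degree two).** *There is a constant $C$ such that*

$$\|x_1+x_2+x_3\|_F^2\le C\,\Delta(x_1,\dots,x_\nu) \tag{10}$$

*for positive semidefinite real matrices of every order. At $x_\alpha=c_\alpha$ in $\mathcal O_3$, the left side is $3$ and the right side is $0$.*

*Proof.* The second claim is clear. If the first fails, there is a sequence of tuples of positive semidefinite matrices $X_\alpha$, of varying order, such that $H=X_1+X_2+X_3$ has $\|H\|_F=1$ and $\Delta(X)\to0$. For sequences of matrices write $M\approx M'$ when $\|M-M'\|_F\to0$.

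All terms of $\Delta(X)$ are nonnegative. So $\sum t_\alpha X_\alpha\approx0$ whenever $\sum t_\alpha c_\alpha=0$. In particular, the sum of the $X_\alpha$ over any frame is $\approx H$.

Fix $\alpha$, and let $Y$ be the sum of the other two matrices in its frame. Split $X_\alpha-Y=D_+-D_-$ into positive and negative parts. The matrix $W=X_\alpha-D_+=Y-D_-$ satisfies

$$\|W\|_F^2=\langle X_\alpha-D_+,\,Y-D_-\rangle\le\langle X_\alpha,Y\rangle\to0 .$$

Hence $X_\alpha\approx D_+$ and $H\approx D_++D_-$. If $P_\alpha$ is the orthogonal projector onto the range of $D_+$, then

$$P_\alpha H\approx X_\alpha\approx HP_\alpha . \tag{11}$$

Let $\mathcal A$ be the unital associative algebra generated by the sequences $P_\alpha$. Each $M\in\mathcal A$ is bounded in the spectral norm and satisfies $MH\approx HM$. Therefore

$$\mathcal N=\{M\in\mathcal A: MH\approx0\}$$

is a two-sided ideal. It does not contain the identity, since $\|H\|_F=1$. By (11), the rule $\Phi(c_\alpha)=P_\alpha+\mathcal N$ defines a linear map $\Phi:\mathcal O_3\to\mathcal A/\mathcal N$ with $\Phi(e)=1$.

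The images of a frame are three idempotents with sum $1$. The sum of any two of them is thus idempotent, so any two of them anticommute. It follows that $\Phi(b^2)=\Phi(b)^2$ for each $b=b_i+b_j$. By polarization, $\Phi$ is a homomorphism of Jordan algebras. It is nonzero and $\mathcal O_3$ is simple, so it embeds $\mathcal O_3$ in an associative algebra. This contradicts Theorem 2.2. □

### 3.2. The thresholds

We can now state the main result.

**Theorem 11.** *Consider the order inequalities of degree at most $m$ in $k$ variables that are valid for matrices.*

1. *All the free ones extend if and only if $k\le2$, or $m\le3$, or $k\le4$ and $m\le5$.*
2. *All the conic ones extend if and only if $k\le2$, or $m\le3$, or $k\le4$ and $m\le4$.*

*Proof.* For $k\le2$ use Proposition 1 and Lemma 5.

Let $m\le3$, or $k\le4$ and $m\le4$. By Lemma 6, $\varphi(f(x))\ge0$ for every primitive idempotent $c$, so $f(x)\succeq0$. In the conic case this argument applies to positive definite $x_i$, and continuity gives the rest.

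Let $m=5$ and $k\le4$ in the free case. Replace the matrices $X_i$ by $\lambda X_i$ and let $\lambda\to\pm\infty$. This shows that the homogeneous part of degree five vanishes in every $\mathcal S_n$. By Theorem 2.1 it vanishes in all Jordan algebras, and we are back in the case $m=4$.

For the converse, fix $\tau=\frac1{12}$.

- Proposition 8 gives a free counterexample with $(k,m)=(5,4)$.
- Proposition 9 gives a counterexample with $(k,m)=(3,5)$ in which $x$ is conic and $y,z$ are free.
- The polynomial $f_\tau(x^2,y,z)$ gives a free counterexample with $(k,m)=(3,6)$, since every element of the cone is a square.

In any counterexample a free variable $y$ can be made conic. Substitute $y-\lambda e$ for it, with $\lambda$ so large that the violating value moves into the cone. This preserves $k$, $m$ and validity for matrices. So there are conic counterexamples for $(5,4)$ and $(3,5)$. A counterexample for $(k,m)$ also serves for all larger $k$ and $m$. □

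**Theorem 12.** *The least degree of a trace inequality that is valid for matrices and does not extend is four in the free case and two in the conic case.*

*Proof.* Inequality (10) is a conic trace inequality of degree two. Substituting $x_\alpha^2$ for each $x_\alpha$ gives a free one of degree four, which fails at the same idempotents.

Now let $f$ have degree at most three, and let $f_0$ be the ordinary polynomial that it defines on $\mathcal S_1=\Re$. The form $\operatorname{tr}(x\circ(y\circ z))$ is symmetric in its three arguments, so $f_0$ determines $\operatorname{tr}f$ in every algebra.

In the free case $f_0\ge0$ on $\Re^k$. Then $f_0$ is a sum of squares of affine functions $g_i$, and $\operatorname{tr}f=\sum\|g_i(x)\|_F^2\ge0$. In the conic case with degree at most one, all coefficients of $f_0$ are nonnegative, and again the inequality extends. □

**Theorem 13.** *Let $f(x,y,z_1,\dots,z_k)$ have joint degree at most two in the $z_i$ and any degree in $x,y$. Let $g_1,\dots,g_l$ be Jordan polynomials in $x,y$. Suppose that $\operatorname{tr}f\ge0$ for all real symmetric matrices with $g_j(x,y)\succeq0$, $j=1,\dots,l$. Then the same holds in every Euclidean Jordan algebra.*

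*The statement becomes false if degree three is allowed in the $z_i$, or if the $z_i$ are confined to the cone.*

*Proof.* By Proposition 1 only $\mathcal O_3$ is in question. By Lemma 5 we may assume $x,y\in\mathcal H_3$. Lemma 7 writes $\operatorname{tr}f$ as an average of three values taken in copies of $\mathcal Q_3$, at the same $x$ and $y$. Each value is nonnegative by Proposition 1.

For degree three, $\operatorname{tr}\big(z_1\circ G_8(x,y,z_2)\big)$ vanishes on matrices and takes negative values in $\mathcal O_3$. For conic $z_i$, take $\operatorname{tr}\big(z_1\circ f_\tau(z_2,x,y)\big)$ with $f_\tau$ from Proposition 9. It is bilinear in $z_1,z_2$ and nonnegative on matrices with $z_1,z_2\succeq0$. In $\mathcal O_3$ it takes a negative value at $z_1=c$. □

Gram matrices of positive semidefinite matrices are called *completely positive semidefinite* [LP15]. Frenkel and Weiner [FW14] studied which vector configurations have such Gram matrices, and those in a Lorentz cone are known to do so [PSVW18]. Proposition 10 settles the matter for all symmetric cones.

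**Corollary 14.** *If $\mathcal J$ has no summand $\mathcal O_3$, then the Gram matrix of any finite family in its cone of squares is completely positive semidefinite. Otherwise, some such Gram matrix is not even a limit of completely positive semidefinite matrices.*

*Proof.* In the first case, rescale the embeddings of Proposition 1 to isometries and take their direct sum. In the second, both sides of (10) are linear functions of the Gram matrix. So (10) holds on the closure of the completely positive semidefinite cone, and the Gram matrix of $c_1,\dots,c_\nu$ violates it. □

## 4. Conclusion

We have determined the degrees and numbers of variables for which every polynomial order inequality passes from symmetric matrices to all symmetric cones. We have also found the lowest degrees in which a trace inequality can fail to do so. Within the ranges of Theorems 11 and 13, a matrix proof is sufficient. Outside them, separate arguments like those of [SA03] cannot in general be omitted, even for a sum of three Hermitian squares or a single congruence.

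Two questions remain open. The first is the least number of variables in Theorem 12, since our count of 1134 is only what the construction happens to give. The second concerns inequalities that involve products of traces. They fall outside our framework, because the embeddings of Proposition 1 rescale the trace, so for them the complex and quaternion cones also need separate study.
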